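\documentclass[pre,amsmath,amssymb,onecolumn,10pt]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\BB}{\mathcal B}
\newcommand{\ZZ}{\mathsf Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\law}{\overset{(d)}{=}}

\begin{document}

\title{Exact relaxation rate of the half-space KPZ equation in the bound phase}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the KPZ equation on a half-line with an attractive wall of parameter $A=-\frac12-w$, $w>0$. For the droplet initial condition, and for Brownian initial conditions with any drift $\theta<w$ other than the stationary one, we prove that the law of the height increments on a bounded interval approaches the stationary law as $e^{-\gamma t+o(t)}$ in the bounded Wasserstein distance, and we compute $\gamma$. The rate has four analytic branches. For the droplet it equals $8w^3/27$ when $w\le 3/2$ and $(w-\frac12)^2$ when $w\ge3/2$, so that a dynamical transition occurs inside the bound phase, at $A=-2$. For the flat initial condition, the increments converge at least at the droplet rate, and the mean height at the wall approaches its linear asymptote at exactly this rate. For the droplet we also prove a conjecture of Barraquand and Le Doussal on the joint cumulants of the height and its increments.
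\end{abstract}

\maketitle

\section{Introduction}

The Kardar-Parisi-Zhang (KPZ) equation \cite{KPZ} on a half-line governs the free energy of a directed polymer in a random potential next to a wall. The wall enters through a boundary parameter $A$, and Kardar predicted that it captures the polymer when $A<-1/2$ \cite{Kardar}. The fluctuations of the free energy on both sides of this transition have since been studied in detail \cite{DKLT,BLD,BW,IMS}. In the bound phase, Barraquand and Le Doussal \cite{BLD} argued that the height increments converge to a Brownian motion with drift $A+\frac12$, for every initial condition (IC) whose slope at infinity is less than $|A+\frac12|$. They left open the speed of this convergence, and suggested a relation with the excited states of the replica Bethe ansatz.

The stationarity of this Brownian motion was found in \cite{BKLD} and proved in \cite{BC}. Convergence to stationarity has been proved for some half-space lattice models \cite{DZ,DSY}. For the KPZ equation with droplet IC it is stated as a conjecture in \cite[Remark 1.9]{GT}. On a circle or a segment, exponential convergence is known \cite{Rosati,ParekhErg}, but these works do not identify the optimal rate. Exact rates have been derived by Bethe ansatz for exclusion processes. In particular, de Gier and Essler \cite{dGE} found that the gap of the open totally asymmetric exclusion process is singular along a line where the stationary state is not (see also \cite{PBE}).

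In this paper we determine the exact relaxation rate in the whole bound phase, for the droplet IC and for Brownian IC with nonstationary drift less than $|A+\frac12|$. We are not aware of an earlier rigorous determination of such a rate for the KPZ equation. For the droplet, the rate equals the energy of the one-particle replica excitation when $A\le-2$. Closer to the unbinding transition, it corresponds instead to a fractional number of particles. As a function of the initial drift, the rate has a singularity of the de Gier--Essler type.

The polymer remembers its IC at time $t$ only in rare environments. In the dominant ones, the wall is less attractive than usual and the bulk contains a favorable corridor. We use a time reversal identity in which the first effect is carried by a Brownian motion and the second by an independent white noise. The bulk is then controlled by full-space estimates, some of which are transferred to the half-line through the identity in distribution discovered in \cite{BLD}.

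The paper is organized as follows. Section \ref{sec:model} contains the definitions, the results and the facts that we quote. Section \ref{sec:reversal} states the time reversal identity, proved in Appendix \ref{app:reversal}. Section \ref{sec:estimates} gives moment and tail estimates. The upper and lower bounds are proved in Sections \ref{sec:upper} and \ref{sec:lower}, with the construction of the corridor in Appendix \ref{app:corridor}. Section \ref{sec:flat} treats the flat IC. Section \ref{sec:replica} proves the conjecture on cumulants and compares our results with the replica method.

\section{Half-space KPZ equation}\label{sec:model}

\subsection{Definitions}

We use the units of \cite{BLD}. The height is $h=\log Z$, where
\begin{equation}\label{SHE}
\partial_tZ=\partial_x^2Z+\sqrt2\,Z\xi\quad(x\ge0),\qquad \partial_xZ|_{x=0}=AZ|_{x=0},
\end{equation}
in the mild sense, and $\xi$ is a space-time white noise. In the bound phase we write $w=-(A+\frac12)>0$. The droplet IC is $Z(\cdot,0)=\delta_0$ and the flat IC is $Z(\cdot,0)=1$. The Brownian IC with drift $\theta$ is $Z(x,0)=e^{\BB(x)+\theta x}$, where $\BB$ is a standard Brownian motion independent of $\xi$. We assign the value $\theta=-\infty$ to the droplet.

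The increments are $U_t(x)=h(x,t)-h(0,t)$, written $U^g_t$ when $Z(\cdot,0)=g$. For $L>0$ let
\[
d_L(U,U')=\min\Big\{1,\sup_{0\le x\le L}|U(x)-U'(x)|\Big\},\qquad
\mathcal W_L(t)=\inf\EE\, d_L(U_t,U'),
\]
where the infimum is over couplings of $U_t$ with a Brownian motion $U'$ of drift $-w$. For $\theta\in[-\infty,w)$ define
\begin{equation}\label{defgamma}
m=\min\Big\{1,\frac{2w}3,\frac{w-\theta}2\Big\},\qquad
\kappa=\Big(\theta+\frac m2\Big)_+,\qquad
\gamma(w,\theta)=m\Big[\Big(w-\frac m2\Big)^2-\kappa^2\Big].
\end{equation}
Explicitly,
\begin{equation}\label{branches}
\gamma(w,\theta)=\begin{cases}
\frac{8}{27}w^3 & \text{if } w\le\frac32,\ \theta\le-\frac w3,\\[2pt]
\frac14(w+\theta)(w-\theta)^2 & \text{if }\theta\ge\max\{-\frac w3,\,w-2\},\\[2pt]
(w-\frac12)^2 & \text{if } w\ge\frac32,\ \theta\le-\frac12,\\[2pt]
(w+\theta)(w-\theta-1) & \text{if } -\frac12\le\theta\le w-2.
\end{cases}
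\end{equation}
The four regions meet at $(w,\theta)=(\frac32,-\frac12)$. We write $\gamma_*(w)=\gamma(w,-\infty)$.

\subsection{Results}

\begin{theorem}\label{thm:main}
Let $w>0$ and $L>0$. For the droplet IC, and for the Brownian IC with any drift $\theta<w$, $\theta\ne-w$,
\[
\lim_{t\to\infty}\frac1t\log\mathcal W_L(t)=-\gamma(w,\theta).
\]
\end{theorem}

The upper bound comes from an estimate for general initial data. For a positive continuous function $g$ on $[0,\infty)$, put $N_\kappa(g)=\sup_{y\ge0}e^{-\kappa y}g(y)/\inf_{[0,1]}g$. Note that $N_\kappa(g)\ge1$.

\begin{theorem}\label{thm:general}
Let $w,L,\eps>0$, $\kappa\ge0$, $0<m\le1$ and $m<2w/3$. There is a constant $C$ such that, for all $t\ge0$ and all $g,g'$ with $N_\kappa(g),N_\kappa(g')<\infty$, the solutions driven by the same noise satisfy
\[
\EE\,d_L(U_t^g,U_t^{g'})\le C\big[N_\kappa(g)^m+N_\kappa(g')^m\big]\,e^{-tm[(w-m/2)^2-\kappa^2]+\eps t}.
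\]
\end{theorem}

\begin{theorem}\label{thm:flat}
Let $w>0$ and $L>0$. For the flat IC, $\mathcal W_L(t)\le e^{-\gamma_*(w)t+o(t)}$ and
\[
\EE\,h(0,t)=\Big(w^2-\frac1{12}\Big)t+\log2-e^{-\gamma_*(w)t+o(t)}.
\]
\end{theorem}

We do not prove a matching lower bound on $\mathcal W_L(t)$ for the flat IC. The next statement was conjectured in \cite[Appendix E]{BLD}.

\begin{corollary}\label{cor:cum}
Let $w>0$, $x>0$ and $j,k\ge1$. For the droplet IC, the joint cumulant of $j$ copies of $h(0,t)$ and $k$ copies of $U_t(x)$ converges as $t\to\infty$. The limit is $-x$ if $j=k=1$ and $0$ otherwise.
\end{corollary}

\subsection{Known facts}

For $a\in\mathbb R$, let $G^a_{s,t}(y,x)$ be the fundamental solution of \eqref{SHE} from $(y,s)$ to $(x,t)$ with $A=a-\frac12$, \emph{multiplied by} $e^{(t-s)/12}$. Let $D_{s,t}$ and $F_{s,t}$ be the corresponding kernels for the Dirichlet boundary condition and for the full line, with the same noise and normalization. We omit $s$ when $s=0$. Let $I_i=[i,i+1]$, and write $K^*(i,j)$ for the supremum of a kernel $K$ on $I_i\times I_j$. We use the following standard properties; see \cite[Section 2]{GT} and \cite{AJRS}.

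\emph{(S1)} The kernels are partition functions of paths and satisfy the Chapman-Kolmogorov equation. They can be restricted to measurable sets of paths, by taking $L^2$ limits in the Feynman-Kac formula with mollified noise. The restriction is nonnegative, is additive in the set, and depends only on the noise in the region covered by the paths. Up to the factor $e^{t/12}$, its mean is the mass of the set under Brownian motion with generator $\partial_x^2$. For $G^a$ this motion is reflected and weighted by $e^{-A\ell}$, where $\ell$ is the local time at the wall. The kernel $D$ is the restriction of either $G^a$ or $F$ to paths avoiding the wall.

\emph{(S2)} The kernels $G^a$ and $F$ are continuous and positive, and their laws are invariant under exchange of $x$ and $y$. The field $e^{(x-y)^2/4t}F_t(y,x)$ is stationary in $(y,x)\in\mathbb R^2$. For $K=G^a$ or $F$, uniformly in $s\in[1,2]$, the infimum of $K_s$ on a compact set has all negative moments, and $\|K_s^*(i,j)\|_{L^k}\le C_ke^{-c_k(i-j)^2}$ for all $k$. These last two facts follow from the pointwise moment bounds, the uniform H\"older estimates given by Burkholder's inequality, and Kolmogorov's criterion.

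\emph{(S3)} The kernel $G=G^a_t$ is totally positive: $G(y,x)G(y',x')\ge G(y,x')G(y',x)$ for $y\le y'$ and $x\le x'$. This is recovered in Appendix \ref{app:reversal}.

We also use three deeper results. Das and Tsai \cite[Theorem 1.2]{DT} proved that for all $m>0$,
\begin{equation}\label{DT}
\EE F_t(0,0)^m=e^{m^3t/12+o(t)}.
\end{equation}
The bound of Corwin and Ghosal \cite[Theorem 1.1]{CG} implies that for some $c,s_0>0$,
\begin{equation}\label{CG}
\PP\big(\log F_t(0,0)\le-st^{1/3}\big)\le3e^{-cs^{5/2}},\qquad t\ge1,\ s\ge s_0.
\end{equation}
Finally, for fixed $a\in\mathbb R$, $X\ge0$ and $t>0$, with $\BB$ independent of $F$,
\begin{equation}\label{BLDid}
\int_X^\infty G_t^a(0,x)\,dx\law2\int_0^\infty F_t(0,X+y)\,e^{\BB(y)-ay}\,dy.
\end{equation}
This identity was discovered in \cite{BLD}. It was proved on the lattice in \cite{BW} and in the continuum in \cite[Proposition 1.3]{DS}.

An event depending on $t$ is called \emph{overwhelming} if its complement has probability $O(e^{-Mt})$ for every $M$. Constants $C,c$ do not depend on $t$. In an expression $C\eps$, the constant does not depend on $\eps\in(0,1)$ either. We often use $(\sum x_i)^m\le\sum x_i^m$ for $0<m\le1$ and $x_i\ge0$.

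\section{Time reversal}\label{sec:reversal}

Fix $a\in\mathbb R$ and $t>0$. Let $f(y)=e^{\BB(y)+ay}$ be the stationary IC, and set $Z^f(x)=\int_0^\infty f(y)G^a_t(y,x)dy$. Define
\begin{equation}\label{defH}
\psi(x)=\log\frac{Z^f(0)}{Z^f(x)},\qquad
Y(y)=\frac{Z^f(0)}{f(y)},\qquad
H(y,x)=\frac{e^{\psi(x)}}{f(y)}\int_0^yf(z)G_t^a(z,x)\,dz.
\end{equation}

\begin{proposition}\label{prop:rev}
The process $\psi$ is a Brownian motion with drift $-a$. The triple $(\psi,Y,H)$ has the same finite-dimensional distributions as $(\psi,\tilde Y,\tilde H)$, where
\[
\tilde Y(y)=\int_0^\infty\tilde G_t^{-a}(y,z)e^{\psi(z)}dz,\qquad
\tilde H(y,x)=\int_x^\infty\tilde D_t(y,z)e^{\psi(z)}dz,
\]
and the kernels $\tilde G,\tilde D$ are driven by one white noise independent of $\psi$.
\end{proposition}

The proof is in Appendix \ref{app:reversal}. It combines the reversibility of the stationary log-gamma polymer \cite{Sepp} with the duality between reflected and absorbed walks \cite{Siegmund}, in the spirit of the competition interface of \cite{GRSY}. The marginal identity $Y(0)\law\tilde Y(0)$ is the symmetry found in \cite{BKLD} and proved in \cite[Proposition 1.5]{GT}. A one-point identity between Robin and Dirichlet solutions is due to Parekh \cite{Parekh}.

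Let $\Pi_x(dy)=f(y)G_t^a(y,x)dy/Z^f(x)$ be the law of the starting point of the polymer ending at $(x,t)$. Put $V(y,x)=H(y,0)-H(y,x)$. Then
\begin{equation}\label{Pi}
\Pi_x([0,y])=\frac{H(y,x)}{Y(y)},\qquad
\Pi_0([0,y])-\Pi_x([0,y])=\frac{f(y)V(y,x)}{Y(0)},\qquad
e^{U^g_t(x)-U_t^f(x)}=\frac{\Pi_x(g/f)}{\Pi_0(g/f)}.
\end{equation}
Thus $V$ measures how much the starting point of the polymer still depends on its endpoint. By Proposition \ref{prop:rev}, $V(y,x)$ is distributed as a Dirichlet partition function from $y$ to $[0,x]$.

\section{Moments and lower tails}\label{sec:estimates}

\begin{lemma}\label{lem:mom}
Let $0<m\le1$.

(a) For $K=F$, uniformly in $i,j$ as $T\to\infty$,
\begin{equation}\label{mom}
\EE K_T^*(i,j)^m\le\exp\Big(\frac{m^3T}{12}-\frac{m(|i-j|-1)_+^2}{4T}+o(T)\Big).
\end{equation}

(b) If $a\ge m/2$, then \eqref{mom} holds for $K=G^a$, uniformly over $|i-j|\le MT$ for any fixed $M$.

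(c) Let $\kappa\ge0$ and $\eps>0$. For large $T$, with probability at least $2e^{-m^3T/6}$, one has $F_T\ge e^{(m^2/4-\kappa^2-\eps)T}$ on $[2\kappa T,2\kappa T+1]\times[0,1]$.
\end{lemma}

\begin{proof}
Let $\bar K(i,j)$ be the integral of $K$ over $I_i\times I_j$. Separating the first and last unit of time, (S2) gives
\begin{equation}\label{smooth}
\EE K_{T+2}^*(i,j)^m\le C\sum_{i',j'}e^{-c(i-i')^2-c(j-j')^2}\,\EE\bar K_T(i',j')^m .
\end{equation}
For $K=F$ and $T\ge1$, the right side is at most $C\EE\bar F_T(0,0)^m$ by stationarity. The same decomposition gives $\EE(\inf_{I_0^2}F_{T+2})^m\ge c\,\EE\bar F_T(0,0)^m$. So the supremum and the infimum of $F_T$ on $I_0^2$ have comparable $m$-th moments, and both are $e^{m^3T/12+o(T)}$ by \eqref{DT}. Stationarity gives (a).

The asymptotics for the infimum hold for every exponent in $(0,1)$. By the G\"artner-Ellis lower bound, for $0<m'<m$ the infimum exceeds $e^{(m'^2/4-\eps/4)T}$ with probability at least $e^{-m'^3T/6-o(T)}$. Taking $m'$ close to $m$ and using stationarity gives (c).

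For (b), let $j\ge i$. The integral $\int_{I_j}e^{-\psi(x)}H(i+1,x)dx$ is at least $\bar G^a_T(i,j)\inf_{I_i}f/f(i+1)$. The last factor is independent of $G^a$, and its law does not depend on $i$. By Proposition \ref{prop:rev} and $D\le F$, the same integral is stochastically smaller than
\[
\sum_{j'\ge j}\tilde F_T^*(i,j')\sup_{x\in I_j,\,z\in I_{j'}}e^{\psi(z)-\psi(x)} .
\]
The supremum has $m$-th moment at most $Ce^{m(m/2-a)(j'-j)}\le C$. Summing (a) over $j'$ costs a factor $O(\sqrt T)$, so $\EE\bar G_T^a(i,j)^m$ is bounded by the right side of \eqref{mom}. By symmetry this also holds for $j<i$. Insert it in \eqref{smooth}. The convex function $d\mapsto(|d|-1)_+^2/4T$ has bounded slope at $d=i-j$, so the Gaussian sum costs only a constant factor.
\end{proof}

\begin{lemma}\label{lem:tail}
Let $v\ge0$ and $\eps>0$. With overwhelming probability, both $\int_{vt}^{vt+1}F_t(0,x)dx$ and $\int_{vt}^\infty D_t(1,x)dx$ exceed $e^{-(v^2/4+\eps)t}$.
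\end{lemma}

\begin{proof}
Put $X=vt$. For $F$, use \eqref{CG}, stationarity, and Markov's inequality for the Lebesgue measure of the set of $x\in[X,X+1]$ where $F_t(0,x)<2e^{-(v^2/4+\eps)t}$.

For $D$, fix $a\ge2$. The first part and \eqref{BLDid} show that $\int_X^\infty G_t^a(0,x)dx\ge e^{-(v^2/4+\eps/4)t}$ with overwhelming probability. Applying (S3) to the first unit of time gives
\[
G_t^a(y,x)\ge G_t^a(0,x)\,G_1^a(y,0)/G_1^a(0,0).
\]
The infimum of the last ratio over $y\in[0,1]$ has all negative moments, and so does $\inf_{[0,1]}f/f(1)$. Hence
\[
\Xi:=\int_X^\infty e^{-\psi(x)}H(1,x)\,dx\ge e^{-(v^2/4+\eps/2)t}
\]
with overwhelming probability. By Proposition \ref{prop:rev}, $\Xi$ has the law of $\tilde\Xi=\int_X^\infty\tilde D_t(1,z)\zeta(z)dz$, where $\zeta(z)=\int_X^ze^{\psi(z)-\psi(x)}dx$. Minkowski's inequality gives $\|\zeta(z)\|_{L^a}\le\int_0^\infty e^{-ax/2}dx\le1$. Conditioning on $\tilde D$, we obtain
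\[
\PP\Big(\tilde\Xi>e^{\eps t/2}\int_X^\infty\tilde D_t(1,z)dz\Big)\le e^{-a\eps t/2}.
\]
Since $a$ is arbitrary and the law of $D$ does not depend on it, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:BM}
Let $\psi$ be a Brownian motion with drift $w>0$, and let $0<m<2w/3$ and $\eps>0$. There are $v_1,\dots,v_n>0$ such that
\[
\Sigma_t=\max_{i\le n}\exp\Big(\inf_{x\ge v_it}\psi(x)-\frac{v_i^2t}4\Big)
\quad\text{satisfies}\quad
\EE\Sigma_t^{-m}\le Ce^{-t[m(w-m/2)^2+m^3/12-\eps]}.
\]
\end{lemma}

\begin{proof}
Take $v_i=2(w-mi/n)$ and let $\eta_i=\psi(v_it)-\inf_{x\ge v_it}\psi(x)$. Bounding the maximum from below by the geometric mean, and then using convexity, gives
\[
\Sigma_t^{-m}\le\exp\Big(-\frac mn\sum_i\big[\psi(v_it)-v_i^2t/4\big]\Big)\cdot\frac1n\sum_ie^{m\eta_i}.
\]
The first factor has expectation $e^{t\Lambda_n}$, where
\[
\Lambda_n=\frac mn\sum_i\Big(\frac{v_i^2}4-wv_i\Big)+\frac{m^2}{2n^2}\sum_{i,j}\min\{v_i,v_j\}
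\xrightarrow[n\to\infty]{}-mw^2+m^2w-\frac{m^3}3=-m\Big(w-\frac m2\Big)^2-\frac{m^3}{12}.
\]
Under the measure tilted by this factor, $\psi$ is a Brownian motion with a deterministic drift which is everywhere at least $w-m$. Each $\eta_i$ is then dominated by an exponential variable of rate $2(w-m)>m$. The second factor therefore has bounded tilted expectation.
\end{proof}

\section{Upper bound}\label{sec:upper}

From now on $a=-w$ in \eqref{defH}, so that $\psi=-U_t^f$ has drift $w$.

\begin{proof}[Proof of Theorem \ref{thm:general}]
We compare both solutions with the one started from an auxiliary stationary IC $f$, independent of $\xi$. Let $\mathcal T$ be the set of continuous functions $\omega$ with $|\omega(y)|\le1+\eps y$ for all $y\ge0$. We work on the event $\{\BB\in\mathcal T\}$, which has positive probability. Normalize $g$ by $\inf_{[0,1]}g=1$.

Fix $x\le L$ and let $\Delta(y)=\Pi_0([0,y])-\Pi_x([0,y])$. By (S3), the density $d\Pi_x/d\Pi_0$ is nondecreasing. So $\Delta$ is nonnegative, first increases and then decreases. Its total variation on $I_j$ is therefore at most $2\sup_{I_j}\Delta$. Also $V(y,x)\le V(y,L)$ by (S3). From \eqref{Pi} we get
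\[
|\Pi_x(g/f)-\Pi_0(g/f)|\le2\sum_{j\ge0}\sup_{I_j}\frac gf\,\sup_{I_j}\Delta
\le\frac{CN_\kappa(g)}{Y(0)}\sum_{j\ge0}e^{(\kappa+2\eps)j}\sup_{I_j}V(\cdot,L).
\]
Moreover $\Pi_0(g/f)\ge c\,\Pi_0([0,1])\ge c'H(1,0)/Y(0)$. Hence
\[
\sup_{x\le L}\big|e^{U^g_t(x)-U^f_t(x)}-1\big|\le CN_\kappa(g)\mathcal R,\qquad
\mathcal R=\frac1{H(1,0)}\sum_{j\ge0}e^{(\kappa+2\eps)j}\sup_{I_j}V(\cdot,L).
\]
It follows that $d_L(U^g_t,U^f_t)\le CN_\kappa(g)^m\min\{1,\mathcal R^m\}$ on $\{\BB\in\mathcal T\}$, and likewise for $g'$. The variable $d_L(U^g_t,U_t^{g'})$ is independent of $\BB$. By the triangle inequality,
\begin{equation}\label{reduce}
\PP(\BB\in\mathcal T)\,\EE\,d_L(U^g_t,U_t^{g'})\le C\big[N_\kappa(g)^m+N_\kappa(g')^m\big]\,\EE\min\{1,\mathcal R^m\}.
\end{equation}

We estimate the last expectation with Proposition \ref{prop:rev}, taking the suprema over rational points. With overwhelming probability $\sup_{[0,L]}\psi\le\eps t$, and $\tilde H(1,0)\ge e^{-\eps t}\Sigma_t$ by Lemma \ref{lem:tail}. On this event
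\[
\tilde{\mathcal R}\le e^{2\eps t}\,\Sigma_t^{-1}\sum_{j\ge0}\sum_{0\le k\le L}e^{(\kappa+2\eps)j}\tilde F_t^*(j,k).
\]
The double sum is independent of $\Sigma_t$. By Lemma \ref{lem:mom}(a), its $m$-th moment is at most $e^{t[m^3/12+m(\kappa+2\eps)^2]+o(t)}$. Together with Lemma \ref{lem:BM}, this gives, for large $t$,
\[
\EE\min\{1,\mathcal R^m\}\le e^{-tm[(w-m/2)^2-\kappa^2]+C\eps t}.
\]
Insert this in \eqref{reduce} and rename $\eps$. For bounded $t$ the claim follows from $d_L\le1$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}]
For the Brownian IC $g$ with drift $\theta$ and for $\kappa>\theta$, the variable $\sup_y[\log g(y)-\kappa y]$ is exponential with rate $2(\kappa-\theta)$. By H\"older's inequality, $\EE N_\kappa(g)^m<\infty$ whenever $\kappa>\theta+m/2$. Apply Theorem \ref{thm:general} conditionally on $g$ and on a stationary IC $g'$. Then let $m$ increase and $\kappa$ decrease to the values in \eqref{defgamma}.

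For the droplet, run it and a stationary solution with the same noise, and apply Theorem \ref{thm:general} from time $1$ with $\kappa=0$. At that time the droplet is proportional to $G^{-w}_1(0,\cdot)$, whose $N_0$ has all moments by (S2). This gives
\begin{equation}\label{dropcoupling}
\EE\,d_L(U_t^{\delta_0},U_t^f)\le e^{-\gamma_*(w)t+o(t)},
\end{equation}
which completes the upper bound.
\end{proof}

\section{Lower bound}\label{sec:lower}

\subsection{The rare environment}

We need an environment where the Dirichlet partition function is abnormally large, while the paths that touch the wall gain nothing. The next proposition provides one, and is proved in Appendix \ref{app:corridor}. The picture of an upper tail event as a thin favorable corridor is known in full space \cite{GH,LT}.

\begin{proposition}\label{prop:corridor}
Let $0<m\le1$, $w\ge m/2$, $\kappa\ge0$ and $L,\eps>0$. Let $\mathcal P$ be a finite subset of $[\kappa+m/2,\infty)$. For large $t$ and any probability measure $\nu$ on $[2\kappa t+1,2\kappa t+2]$, with probability at least $e^{-(m^3/6+\eps)t}$, both
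\begin{equation}\label{corA}
\int\nu(dy)\int_0^LD_t(y,x)\,dx\ge e^{(m^2/4-\kappa^2-\eps)t}
\end{equation}
and, for every $p\in\mathcal P$,
\begin{equation}\label{corB}
\int_0^\infty\big[G^w_t(0,x)+F_t(1,x)\big]e^{px}dx+\int_0^\infty\!\!\int_0^\infty(G_t^w-D_t)(y,x)\,e^{p(x+y)}dx\,dy\le e^{(p^2+\eps)t}.
\end{equation}
\end{proposition}

The term $F_t(1,x)$ is needed only in Section \ref{sec:flat}. Now take $m,\kappa$ as in \eqref{defgamma}, and put
\[
b=w-m,\qquad\beta=\kappa+m/2=\max\{m/2,\theta+m\}.
\]
The choice of $m$ ensures that $\beta\le b$, with equality if $m<1$. Therefore
\begin{equation}\label{gammaid}
\gamma(w,\theta)=m(b+\beta)(b-\beta+m)=m^2(b+\beta)+b^2-\beta^2.
\end{equation}

We also force $\psi$ to follow the profile
\[
\Psi(x)=\max_{b\le p\le w}\big[px+(b^2-p^2)t\big].
\]
It satisfies $\Psi(0)=0$ and $\frac12\int_0^\infty(\Psi'-w)^2dx=(m^2b+m^3/3)t$. The set $\mathcal T$ of Section \ref{sec:upper} is symmetric, so the Cameron-Martin formula and Jensen's inequality give
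\begin{equation}\label{CM}
\PP(\psi-\Psi\in\mathcal T)\ge c\,e^{-(m^2b+m^3/3)t}.
\end{equation}
Let $\mathcal P=\{b+\eps,b+2\eps,\dots\}\cap[0,w+2\eps]$. On the event in \eqref{CM}, $|\psi|\le C$ on $[0,L]$. For large $t$ we also have on this event
\begin{equation}\label{psibound}
e^{\psi(x)}\le e^{C\eps t}\sum_{p\in\mathcal P}e^{px+(b^2-p^2)t},\qquad x\ge0,
\end{equation}
as one sees by choosing $p$ between $\eps$ and $2\eps$ above the maximizer in $\Psi(x)$.

Apply Proposition \ref{prop:corridor}, with $\nu$ uniform, to the independent kernels $\tilde G,\tilde D$. Then use Proposition \ref{prop:rev} to return to $(\psi,Y,H)$. We obtain an event $\mathcal A$, determined by $(f,\xi)$, with
\begin{equation}\label{PA}
\PP(\mathcal A)\ge e^{-(m^2b+m^3/2+C\eps)t},
\end{equation}
on which $|U^f_t(L)|\le C$ and
\begin{equation}\label{onA}
\int_{2\kappa t+1}^{2\kappa t+2}V(y,L)\,dy\ge e^{(m^2/4-\kappa^2-C\eps)t},\qquad
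Y(0)+\int_0^\infty e^{(b+\eps)y}\big[Y(y)-H(y,0)\big]dy\le e^{(b^2+C\eps)t}.
\end{equation}

\subsection{Monotone couplings}

To bound a distance between laws from below, we use couplings in which $U^g_t(L)-U_t^f(L)$ has a fixed sign. Let $g=f\phi$, where $\phi$ is positive, monotone and $C^1$, with $\phi(0)=1$. Put $\mu=f\phi'$. Since $\Pi_x(\phi)=1+\int_0^\infty\phi'(y)\Pi_x((y,\infty))dy$, Eq.~\eqref{Pi} gives
\begin{equation}\label{exact}
e^{U^g_t(L)-U^f_t(L)}-1=\frac{\int_0^\infty\mu(y)V(y,L)\,dy}{Y(0)+\int_0^\infty\mu(y)[Y(y)-H(y,0)]\,dy}.
\end{equation}
The denominator equals $Y(0)\Pi_0(\phi)>0$, so the right side has the sign of $\mu$. In each of the three cases below we construct a coupling with a fixed sign such that, for large $t$,
\begin{equation}\label{goal}
\PP\Big(|U^f_t(L)|\le C,\ |U_t(L)-U^f_t(L)|\ge e^{-(b^2-\beta^2+C\eps)t}\Big)\ge e^{-[m^2(b+\beta)+C\eps]t}.
\end{equation}

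\paragraph{Case $-w<\theta<w$.}
Let $\mu(y)=\varpi e^{\BB'(y)+\theta y}$. Here $\BB'$ is a Brownian motion and $\varpi$ is a Gamma variable of parameter $\theta+w$, independent of each other and of $(f,\xi)$. Set $\phi(y)=1+\int_0^y\mu/f$.

We claim that $g=f\phi$ is the Brownian IC with drift $\theta$. A theorem of Matsumoto and Yor \cite{MY} states that, if $W$ is a Brownian motion with drift $\theta+w$ independent of $\varpi$, then $W_s-\log(1+2\varpi\int_0^se^{2W})$ is a Brownian motion with the opposite drift. Apply it to $W_{y/2}=\frac12[\BB'(y)-\BB(y)+(\theta+w)y]$. We have
\[
\log g(y)=\tfrac12\big[\BB(y)+\BB'(y)+(\theta-w)y\big]-\Big[W_{y/2}-\log\Big(1+2\varpi\int_0^{y/2}e^{2W_s}ds\Big)\Big].
\]
The two brackets are independent, which proves the claim.

Consider the event that $1\le\varpi\le2$ and that $y\mapsto\BB'(y)-m\min\{y,2\kappa t\}$ belongs to $\mathcal T$. It is independent of $\mathcal A$, and has probability at least $ce^{-m^2\kappa t}$, as in \eqref{CM}. On this event $\mu(y)\le Ce^{(b+\eps)y}$ for all $y$, because $\theta+m\le b$. Also $\mu\ge e^{(2\kappa\beta-C\eps)t}$ on $[2\kappa t+1,2\kappa t+2]$, because $\theta+m=\beta$ when $\kappa>0$.

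Since $2\kappa\beta+m^2/4-\kappa^2=\beta^2$, Eq.~\eqref{onA} shows that \eqref{exact} is at least $e^{(\beta^2-b^2-C\eps)t}$ on the intersection of the two events. The total cost is $m^2b+m^3/2+m^2\kappa=m^2(b+\beta)$. This proves \eqref{goal}.

\paragraph{Case $-\infty<\theta<-w$.}
Here $\kappa=0$ and $\beta=m/2$. Take $\phi(y)=e^{(\theta+w)y}$. Then $\mu<0$, so the denominator in \eqref{exact} is at most $Y(0)$. With overwhelming probability $|\mu|\ge e^{-\eps t}$ on $[1,2]$. Thus \eqref{goal} follows from \eqref{PA} and \eqref{onA}.

\paragraph{Droplet.}
Let $g$ be as in the previous case, with $\theta=-w-1$. The values of $m$ and $\kappa$ are the same as for $\theta=-\infty$. By (S3), $U^{\delta_0}_t(L)\le U^g_t(L)\le U^f_t(L)$, so \eqref{goal} holds again.

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
The map $U\mapsto\arctan U(L)$ is $\pi$-Lipschitz for $d_L$. Since the sign is fixed, \eqref{goal} gives
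\[
\pi\mathcal W_L(t)\ge\EE\big|\arctan U_t(L)-\arctan U^f_t(L)\big|\ge e^{-[m^2(b+\beta)+b^2-\beta^2+C\eps]t}
\]
for large $t$. We conclude by \eqref{gammaid}, letting $\eps\to0$.
\end{proof}

\section{Flat initial condition}\label{sec:flat}

\begin{proof}[Proof of Theorem \ref{thm:flat}]
The bound on $\mathcal W_L$ follows from Theorem \ref{thm:general} with $g=1$, $\kappa=0$ and $g'$ stationary.

Let $\psi$ be a two-sided Brownian motion with drift $w$, independent of $F$, and put
\[
Z_+=\int_0^\infty F_t(1,1+x)e^{\psi(x)}dx,\qquad Z_-=\int_{-\infty}^0F_t(1,1+x)e^{\psi(x)}dx.
\]
By \eqref{BLDid} and (S2), $e^{h(0,t)+t/12}\law2Z_+$. The variable $\log(Z_++Z_-)-t/12$ has the law of the height at the origin for the stationary KPZ equation on the full line with slope $w$. Its mean is $(w^2-\frac1{12})t$: it is linear in $t$ by stationarity \cite{BG}, and its slope is given by the tilt symmetry and the law of large numbers \cite{BCFV}. Hence
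\[
\EE h(0,t)=\Big(w^2-\frac1{12}\Big)t+\log2-\EE\log(1+Z_-/Z_+),
\]
and it remains to estimate the last term.

For the upper bound, take $m\le1$ with $m<2w/3$. By Lemma \ref{lem:tail}, $Z_+\ge e^{-\eps t}\Sigma_t$ on an overwhelming event. The variables $Z_-$ and $\Sigma_t$ are independent, and $\EE Z_-^m\le e^{m^3t/12+o(t)}$ by Lemma \ref{lem:mom}(a). Using $\log(1+x)\le x^m/m$ and Lemma \ref{lem:BM}, this event contributes at most $e^{-tm(w-m/2)^2+C\eps t}$.

The complement is negligible by the Cauchy-Schwarz inequality, because $\EE\log^2(1+Z_-/Z_+)\le Ct^2$. Indeed $\EE Z_-\le e^{Ct}$, while $\log Z_+\ge\int_0^1[\log F_t(1,1+x)+\psi(x)]dx$ is controlled by \eqref{CG}. Letting $m$ increase to $\min\{1,2w/3\}$ gives the upper bound.

For the lower bound, take $m,b,\beta,\mathcal P$ as in Section \ref{sec:lower} with $\theta=-\infty$. We intersect three independent events: that of Proposition \ref{prop:corridor} with $\kappa=0$, $L=1$, $\nu=\delta_1$; that of \eqref{CM}; and $\{\inf_{[-1,0]}\psi\ge-1\}$. The intersection has probability at least $e^{-[m^2(b+\beta)+C\eps]t}$. On it, $Z_-\ge e^{(\beta^2-C\eps)t}$ because $F\ge D$, and $Z_+\le e^{(b^2+C\eps)t}$ by \eqref{corB} and \eqref{psibound}. We conclude by \eqref{gammaid}.
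\end{proof}

\section{Joint cumulants and the replica method}\label{sec:replica}

\begin{proof}[Proof of Corollary \ref{cor:cum}]
Write $G=G^{-w}$. By \eqref{defH}, $G_t(0,x)=\lim_{y\to0}y^{-1}e^{-\psi(x)}H(y,x)$. In Proposition \ref{prop:rev}, $e^{-\psi(x)}\tilde H(y,x)$ depends only on $\tilde D$ and on the increments of $\psi$ after $x$. Hence the droplet height $h(x,t)$ is independent of $\psi(x)$, which is Gaussian with variance $x$. With $e_t=U_t(x)+\psi(x)$, we have
\[
\big(h(0,t),\,U_t(x)\big)=\big(h(x,t)+\psi(x)-e_t,\ -\psi(x)+e_t\big).
\]
Without $e_t$, the mixed cumulants would have exactly the stated values. It is therefore enough to show that, in every $L^k$, the norm of $e_t$ decays exponentially and that of $h(x,t)$ is $O(t)$.

By (S3), for $t\ge2$,
\[
\log\frac{G_{t-1,t}(0,x)}{G_{t-1,t}(0,0)}\le U_t(x)\le-\psi(x).
\]
So $U_t(x)$ and $e_t$ are bounded in every $L^k$. Interpolating with \eqref{dropcoupling} gives the decay of $e_t$. Next, $\EE G_t(0,0)\le e^{Ct}$, and $G_t(0,0)$ is at least a product of $\lfloor t\rfloor$ infima over $[0,1]^2$ of kernels with durations in $[1,2]$. By (S2), $h(0,t)$ has $L^k$ norm $O(t)$, and so does $h(x,t)$.
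\end{proof}

\textbf{Remark: replica interpretation.}
This remark is heuristic and is not used in the proofs. The boundary bound state of $n$ replicas has energy $-n(w+n/2)^2-n(n^2-1)/12$, and a bulk string of $m$ replicas at rest has energy $-m(m^2-1)/12$ \cite{Kardar,DKLT,BLD}. At $n=0$, detaching $m$ replicas from the wall thus costs $m(w-m/2)^2$. For $m=1$ this is $(A+1)^2$, the droplet rate for $A\le-2$. This expression vanishes at $A=-1$, inside the bound phase. For $-2<A<-1/2$, Theorem \ref{thm:main} shows that one must instead take the stationary point $m=2w/3<1$, as in one-step replica symmetry breaking.

\section{Conclusion}

We determined the exponential relaxation rate of the half-space KPZ equation throughout the bound phase, for the droplet IC and for nonstationary Brownian IC with drift $\theta<w$. For the droplet, the relaxation time equals $27/|2A+1|^3$ on the whole interval $-2\le A<-1/2$.

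The proof identifies the mechanism behind each singularity in \eqref{branches}. The change from $\kappa=0$ to $\kappa>0$, analogous to the de Gier--Essler line, occurs when the corridor stops running parallel to the wall and starts from a distance of order $t$. The change from $m<1$ to $m=1$ occurs when it is no longer worth paying for a corridor that competes with the wall on equal terms.

We have not obtained the subexponential prefactors, the rate in total variation, or a lower bound on $\mathcal W_L$ for the flat IC.

\appendix

\section{Time reversal: details}\label{app:reversal}

\subsection{The log-gamma polymer}

Let $N>|a|+2$, and write $\mathrm{IG}(\alpha)$ for the inverse Gamma law of parameter $\alpha$. Consider the sites $(z,s)$ with $z\ge0$, $s\ge-1$ and $z+s$ even. For $s\ge1$ let
\[
\ZZ(z,s)=\omega(z,s)\big[\ZZ(z-1,s-1)+\ZZ(z+1,s-1)\big],
\]
where the first term is absent if $z=0$. The weights $\omega$ are independent, with law $\mathrm{IG}(2N)$ for $z\ge1$ and $\mathrm{IG}(N+a)$ for $z=0$. Define the ratios at level $s$ by
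\[
I(z,s)=\frac{\ZZ(z+1,s+1)}{\ZZ(z,s)},\qquad J(z,s)=\frac{\ZZ(z-1,s+1)}{\ZZ(z,s)},
\]
the second for $z\ge1$ only. We set $\ZZ(0,0)=1$. The ratios at level $-1$ are chosen independent of each other and of the weights, with $I\sim\mathrm{IG}(N-a)$ and $J\sim\mathrm{IG}(N+a)$.

Define dual weights by $\tilde\omega=(1/I+1/J)^{-1}$ for $z\ge1$ and $\tilde\omega=I$ for $z=0$. For $z\ge1$, with $I,J$ evaluated at $(z,s)$ and $\omega$ at $(z,s+2)$,
\[
\big(I(z-1,s+1),\,J(z+1,s+1),\,\tilde\omega(z,s)\big)=\big(\omega(1+I/J),\,\omega(1+J/I),\,(1/I+1/J)^{-1}\big).
\]
By the Beta-Gamma algebra, this triple has the same law as $(I,J,\omega)$ \cite[Lemma 3.2]{Sepp}. For $z=0$ one simply has $J(1,s+1)=\omega(0,s+2)$.

Fix an even $n\ge2$. By induction on the level, the ratios at level $n-1$ and the dual weights at times $-1,\dots,n-2$ are all independent. The ratios have their initial laws. The dual weights have the laws of the original weights with $a$ replaced by $-a$.

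By construction, $1/\ZZ(z,s)=\tilde\omega(z,s)\sum_\pm1/\ZZ(z\pm1,s+1)$, with a single term if $z=0$. Put $e^{\psi_N(z)}=\ZZ(1,n-1)/\ZZ(z,n-1)$. For odd $y$, iteration gives
\begin{equation}\label{discY}
\frac{\ZZ(1,n-1)}{\ZZ(y,-1)}=\sum_z\tilde{\mathsf G}(y,z)e^{\psi_N(z)}.
\end{equation}
Here $\tilde{\mathsf G}(y,z)$ sums, over paths from $(y,-1)$ to $(z,n-1)$, the product of the dual weights at times $-1,\dots,n-2$. Let $\tilde{\mathsf D}$ be the same sum over paths avoiding the wall.

Let $\ZZ'$ solve the original recursion with $\ZZ'(z,0)=\ZZ(z,0)\mathbf 1_{z<y}$, and put $\rho=\ZZ'/\ZZ$. Define $v(0,s)=0$ and
\[
v(z,s)=\ZZ(z,s)\big[\rho(z-1,s+1)-\rho(z+1,s+1)\big],\qquad z\ge1.
\]
For $s\ge0$, $\rho(z+1,s+1)$ is the average of $\rho(z,s)$ and $\rho(z+2,s)$ with weights proportional to $\ZZ(z,s)$ and $\ZZ(z+2,s)$. Hence
\[
\ZZ(z,s)\big[\rho(z,s)-\rho(z+1,s+1)\big]=\frac{\ZZ(z,s)\ZZ(z+2,s)}{\ZZ(z,s)+\ZZ(z+2,s)}\big[\rho(z,s)-\rho(z+2,s)\big]=(\tilde\omega v)(z+1,s-1).
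\]
In the same way, $\ZZ(z,s)[\rho(z-1,s+1)-\rho(z,s)]=(\tilde\omega v)(z-1,s-1)$, and both sides vanish when $z=1$. Adding the two relations gives
\[
v(z,s)=\sum_\pm(\tilde\omega v)(z\pm1,s-1)\quad(z\ge1),\qquad v(z,-1)=\ZZ(y,-1)\mathbf 1_{z=y}.
\]
So $v(z,n-1)=\ZZ(y,-1)\tilde{\mathsf D}(y,z)$. Since $\rho(\cdot,n)$ vanishes far from the wall, a telescoping sum gives, for even $x$,
\begin{equation}\label{discH}
\frac{\ZZ(1,n-1)}{\ZZ(y,-1)}\,\rho(x,n)=\sum_{z>x}\tilde{\mathsf D}(y,z)e^{\psi_N(z)}.
\end{equation}

\subsection{Continuum limit}

Let $N\to\infty$ with $n/2N^2\to t$, and divide positions by $N$. By Donsker's theorem, $\log\ZZ(\cdot,0)$ and $\psi_N$ converge to Brownian motions with drifts $a$ and $-a$. We need the joint convergence of partition functions with and without absorption. Results of this kind appear in \cite{AKQ,BC,DHT}. We give a short proof of the version used here.

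Multiply each weight by $N-\frac12$. The mean weight is then $\frac12$ in the bulk and $1-A/N+O(N^{-2})$ at the wall. Consider a partition function $X_N$ with one fixed endpoint, whose other endpoint is weighted by one of the two profiles above times the indicator of an interval. If the fixed endpoint has a positive limit, paths may also be required to avoid the wall. Then $X_N$ is an expectation over a reflected simple random walk. The integrand contains the factor $1-A/N+O(N^{-2})$ for each visit to the wall, and $1+\eta$ for each visited site, where $\eta=\omega/\EE\omega-1$.

The profiles have mean at most $e^{Cz/N}$, so a first moment bound allows us to truncate them to a bounded interval. By Skorokhod's representation and conditioning, we may then assume that they are deterministic and converge uniformly. Let $X$ be the corresponding continuum partition function, without the factor $e^{t/12}$.

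For smooth $\varphi$ with compact support away from the wall, set $\xi_N(\varphi)=\frac{\sqrt2}N\sum\varphi(z/N,s/2N^2)\eta(z,s)$. By Lindeberg's theorem, $\xi_N$ converges to a white noise $\xi$. The ratio $\EE[X_Ne^{i\xi_N(\varphi)}]/\EE e^{i\xi_N(\varphi)}$ is the random walk expectation with each $1+\eta$ replaced by $1+i\sqrt2\,\varphi/(2N^2)+O(N^{-3})$. The walk and its local time converge jointly, and the rescaled local time has bounded exponential moments of all orders. Hence
\begin{equation}\label{first}
\EE[X_Ne^{i\xi_N(\varphi)}]\to\EE[Xe^{i\xi(\varphi)}].
\end{equation}

Next, $\EE X_N^2$ is an expectation over two independent reflected walks $|S|$ and $|S'|$. Each meeting in the bulk contributes a factor $1+1/(2N-2)$. Meetings at the wall contribute $1+O(1/N)$ each and have expected number $O(\log N)$, so they are negligible. All meetings are zeros of $S-S'$ or $S+S'$. The same facts about local times therefore show that the product of these factors converges, with uniform integrability, to $\exp(2\int_0^t\delta(|W_s|-|W'_s|)ds)$, where $W,W'$ are the limits of the walks. Thus $\EE X_N^2\to\EE X^2$.

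Any limit point $(X',\xi)$ of $(X_N,\xi_N)$ satisfies $\EE[X'|\xi]=X$ by \eqref{first}, and $\EE X'^2\le\EE X^2$ by Fatou's lemma. Therefore $X'=X$. Since the limit is identified as a function of $\xi$, the convergence is joint for any finite family of such partition functions and the profile.

Multiply \eqref{discY} and \eqref{discH} by $e^{t/12}(N-\frac12)^n$. Each single ratio $I$ or $J$, multiplied by $N$, tends to $1$ in probability. So the left sides converge to $Y(y)$ and $Y(y)\Pi_x([0,y])=H(y,x)$, jointly with $\psi_N\to\psi$. The same convergence result, applied to the dual weights, shows that the right sides converge to $\tilde Y(y)$ and $\tilde H(y,x)$. For $H$ we only need $y>0$, since $H(0,\cdot)=\tilde H(0,\cdot)=0$. This proves Proposition \ref{prop:rev}.

Finally, the lattice kernel is totally positive, by exchanging two paths at their first meeting. The inequality passes to the limit after integration against $f$ over two ordered intervals. Shrinking the intervals gives (S3).

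\section{The corridor: details}\label{app:corridor}

We prove Proposition \ref{prop:corridor} with $C\eps$ in place of $\eps$. Let $\delta$ be small, with $1/\delta$ an integer. Constants $C,c$ in exponents do not depend on $\delta$. Cut $[0,t]$ into $n=\delta^{-3}$ blocks of duration $T=\delta^3t$, the $k$-th being $[(k-1)T,kT]$. Put
\[
r=\delta t,\qquad c_k=2\kappa(t-kT)+2r,\qquad J_k=[c_k,c_k+1].
\]
Note that $r^2/T=t/\delta$, and that $c_{k-1}-c_k\le r/4$ for small $\delta$. The blocks contained in $[r,t-r]$ are called middle blocks.

\subsection{Conditioning}

For a middle block $k$, let $D_k^\circ$ be the restriction of $F$, in that block, to paths staying in the strip $(c_k-r,c_k+r)$. The strip avoids the wall, so $D_k^\circ\le D_{(k-1)T,kT}$. Put $\lambda=e^{(m^2/4-\kappa^2-\eps)T}$. Let $\mathcal E_k$ be the event that $D_k^\circ\ge\lambda/2$ on $J_{k-1}\times J_k$, outside a set of Lebesgue measure at most $1/2n$. This event depends only on the noise in the strip during block $k$.

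By Lemma \ref{lem:mom}(c), $F\ge\lambda$ on $J_{k-1}\times J_k$ with probability at least $2e^{-m^3T/6}$. On this square $\EE(F-D^\circ_k)\le e^{CT-ct/\delta}$. Markov's inequality then gives $\PP(\mathcal E_k)\ge e^{-m^3T/6}$, for small $\delta$ and large $t$. Let $\QQ$ be $\PP$ conditioned on all the $\mathcal E_k$. The blocks remain independent under $\QQ$, and
\begin{equation}\label{QP}
\QQ\le e^{m^3t/6}\,\PP.
\end{equation}

\subsection{Paths inside the corridor}

Let $n'=(1-2\delta)n$ be the number of middle blocks. Choose a point uniformly in $J_k$ for each $k$ with $r\le kT\le t-r$. On $\bigcap\mathcal E_k$, with probability at least $\frac12$, all the $n'$ kernels $D_k^\circ$ are at least $\lambda/2$ at these points. Hence $D_{r,t-r}\ge(\lambda/2)^{n'}\chi$, where $0\le\chi\le1$ is supported on $J_{\delta n}\times J_{n-\delta n}$ and $\iint\chi\ge\frac12$. The function $\chi$ depends only on the middle blocks. Consider
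\[
X=\int\nu(dy)\iint dy'dx'\int_0^Ldx\;D_{0,r}(y,y')\,\chi(y',x')\,D_{t-r,t}(x',x).
\]
Each outer kernel covers a distance $O(r)$ in time $r$, in unconditioned noise. Given the middle blocks, the explicit Dirichlet heat kernel shows that the mean of $X$ is at least $e^{-Cr}$. Its second moment is at most $e^{Cr}$, because $D\le F$. By the Paley-Zygmund inequality, with $\QQ$-probability at least $e^{-C\delta t}$, the left side of \eqref{corA} is at least $e^{(m^2/4-\kappa^2-\eps-C\delta)t}$.

\subsection{Competing paths}

Fix $p\in\mathcal P$. Call a path \emph{wild} if its oscillation in some block exceeds $r$, and \emph{tame} otherwise. Every path counted in \eqref{corB} starts at $0$, starts at $1$, or touches the wall.

Let $M$ be the maximal displacement of the Brownian motion driving such a path. By Skorokhod's reflection formula, both endpoints and the local time are $O(1+M)$. By the Cauchy-Schwarz inequality, the $\PP$-mean of the wild contribution to \eqref{corB} is at most $e^{Ct-ct/\delta}$. For small $\delta$, \eqref{QP} shows that this contribution exceeds $1$ with $\QQ$-probability at most $e^{-t}$.

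For the tame paths, let $K=G^w$ or $F$. In a middle block, let $S_k(i,j)$ be the essential supremum on $I_i\times I_j$ of $K$ restricted to paths with oscillation at most $r$. In the other blocks, let $S_k(i,j)=K^*(i,j)\mathbf 1_{|i-j|\le r+1}$. Each tame contribution to \eqref{corB} is at most
\begin{equation}\label{tame}
C\sum_{i_0,\dots,i_n}e^{p(|i_0|+|i_n|)}\prod_{k=1}^nS_k(i_{k-1},i_k).
\end{equation}
The sum runs over integer sequences with steps at most $r+1$ and $\min_k|i_k|\le r$. Their number is polynomial in $t$.

Say that $(k,i)$ is \emph{near} if $|i-c_k|\le3r$. Let $q=\min\{m,\eps\}$. We claim that
\begin{equation}\label{block}
\big(\EE_\QQ S_k(i,j)^q\big)^{1/q}\le\exp\Big(\frac{m^2T}4\mathbf 1_{\rm near}-\frac{(i-j)^2}{4T}+\frac{q^2T}{12}+o(T)\Big).
\end{equation}
If $(k,i)$ is not near, or if the block is not a middle one, then $S_k(i,j)$ is independent of the conditioning. In that case use Lemma \ref{lem:mom} with exponent $q$, noting that $r/T$ is fixed. Otherwise, Jensen's inequality bounds the left side by $(\EE S_k(i,j)^m/\PP(\mathcal E_k))^{1/m}$. Then use Lemma \ref{lem:mom} with exponent $m$, and $m^2/12+m^2/6=m^2/4$.

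It remains to bound the exponent along a sequence. For any run of consecutive blocks, of total duration $s$ and total displacement $d$, we claim that
\begin{equation}\label{action}
\sum_k\Big[\frac{m^2T}4\mathbf 1_{(k,i_{k-1})\text{ near}}-\frac{(i_k-i_{k-1})^2}{4T}\Big]\le p^2s-p|d|+Cr.
\end{equation}
We use $-x^2/4T\le\alpha^2T-\alpha|x|$. Take $\alpha=\kappa$ on the stretch from the first near block of the run to the last one, and $\alpha=p$ on all other blocks. If that stretch has duration $s'$ and displacement $d'$, then $|d'|\le2\kappa s'+Cr$. It therefore contributes at most
\[
\Big(\frac{m^2}4+\kappa^2\Big)s'-\kappa|d'|\le\Big[p^2+\frac{m^2}4-(p-\kappa)^2\Big]s'-p|d'|+Cr\le p^2s'-p|d'|+Cr,
\]
because $p\ge\kappa+m/2$. The triangle inequality gives \eqref{action}.

Split each sequence in \eqref{tame} at an index where $|i_k|\le r$, and apply \eqref{action} to both parts. The terms $-p|d|$ cancel $p(|i_0|+|i_n|)$ up to $Cr$. By \eqref{block} and the independence of the blocks, the $q$-th moment of \eqref{tame} under $\QQ$ is at most
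\[
\exp\Big(q\Big[p^2+\frac{q^2}{12}+C\delta\Big]t+o(t)\Big).
\]

Finally, choose $\delta$ so small that all the terms $C\delta$ above are at most $q\eps/2$. By Markov's inequality, \eqref{tame} exceeds $e^{(p^2+3\eps)t}$ with $\QQ$-probability at most $e^{-q\eps t}$. This and the bound $e^{-t}$ for wild paths, summed over $p\in\mathcal P$, are negligible compared with the probability $e^{-C\delta t}$ obtained for \eqref{corA}. So \eqref{corA} and \eqref{corB} hold together, with $C\eps$ in place of $\eps$, with $\QQ$-probability at least $\frac12e^{-\eps t}$. Eq.~\eqref{QP} completes the proof.

\begin{thebibliography}{99}

\bibitem{KPZ} M. Kardar, G. Parisi and Y.-C. Zhang, Dynamic scaling of growing interfaces, Phys. Rev. Lett. \textbf{56}, 889 (1986).

\bibitem{Kardar} M. Kardar, Depinning by quenched randomness, Phys. Rev. Lett. \textbf{55}, 2235 (1985).

\bibitem{DKLT} J. De Nardis, A. Krajenbrink, P. Le Doussal and T. Thiery, Delta-Bose gas on a half-line and the KPZ equation: boundary bound states and unbinding transitions, J. Stat. Mech. 043207 (2020).

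\bibitem{BLD} G. Barraquand and P. Le Doussal, The KPZ equation in a half space with flat initial condition and the unbinding of a directed polymer from an attractive wall, arXiv:2104.08234.

\bibitem{BW} G. Barraquand and S. Wang, An identity in distribution between full-space and half-space log-gamma polymers, arXiv:2108.08737.

\bibitem{IMS} T. Imamura, M. Mucciconi and T. Sasamoto, Solvable models in the KPZ class: approach through periodic and free boundary Schur measures, arXiv:2204.08420.

\bibitem{BKLD} G. Barraquand, A. Krajenbrink and P. Le Doussal, Half-space stationary Kardar-Parisi-Zhang equation, J. Stat. Phys. \textbf{181}, 1149 (2020).

\bibitem{BC} G. Barraquand and I. Corwin, Stationary measures for the log-gamma polymer and KPZ equation in half-space, arXiv:2203.11037.

\bibitem{DZ} S. Das and W. Zhu, The half-space log-gamma polymer in the bound phase, arXiv:2310.10960.

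\bibitem{DSY} S. Das, E. Sorensen and Z. Yang, Invariant measures for half-space geometric LPP: classification and the one force--one solution principle, arXiv:2605.22787.

\bibitem{GT} Y. Gu and R. Tao, Fluctuation exponents of the half-space KPZ at stationarity, arXiv:2410.01653.

\bibitem{Rosati} T. Rosati, Synchronization for KPZ, Stoch. Dyn. \textbf{22} (2022).

\bibitem{ParekhErg} S. Parekh, Ergodicity results for the open KPZ equation, preprint (2022).

\bibitem{dGE} J. de Gier and F. H. L. Essler, Exact spectral gaps of the asymmetric exclusion process with open boundaries, arXiv:cond-mat/0609645.

\bibitem{PBE} A. Proeme, R. A. Blythe and M. R. Evans, Dynamical transition in the open-boundary totally asymmetric exclusion process, arXiv:1010.5741.

\bibitem{AJRS} T. Alberts, C. Janjigian, F. Rassoul-Agha and T. Sepp\"al\"ainen, The Green's function of the parabolic Anderson model and the continuum directed polymer, arXiv:2208.11255.

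\bibitem{DT} S. Das and L.-C. Tsai, Fractional moments of the stochastic heat equation, arXiv:1910.09271.

\bibitem{CG} I. Corwin and P. Ghosal, Lower tail of the KPZ equation, arXiv:1802.03273.

\bibitem{DS} S. Das and C. Serio, The half-space KPZ line ensemble and its scaling limit, arXiv:2506.07939.

\bibitem{Sepp} T. Sepp\"al\"ainen, Scaling for a one-dimensional directed polymer with boundary conditions, Ann. Probab. \textbf{40}, 19 (2012).

\bibitem{Siegmund} D. Siegmund, The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes, Ann. Probab. \textbf{4}, 914 (1976).

\bibitem{GRSY} N. Georgiou, F. Rassoul-Agha, T. Sepp\"al\"ainen and A. Yilmaz, Ratios of partition functions for the log-gamma polymer, Ann. Probab. \textbf{43}, 2282 (2015).

\bibitem{Parekh} S. Parekh, Positive random walks and an identity for half-space SPDEs, arXiv:1901.09449.

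\bibitem{GH} S. Ganguly and M. Hegde, Sharp upper tail estimates and limit shapes for the KPZ equation via the tangent method, arXiv:2208.08922.

\bibitem{LT} Y. Lin and L.-C. Tsai, Spacetime limit shapes of the KPZ equation in the upper tails, arXiv:2304.14380.

\bibitem{MY} H. Matsumoto and M. Yor, A relationship between Brownian motions with opposite drifts via certain enlargements of the Brownian filtration, Osaka J. Math. \textbf{38}, 383 (2001).

\bibitem{BG} L. Bertini and G. Giacomin, Stochastic Burgers and KPZ equations from particle systems, Comm. Math. Phys. \textbf{183}, 571 (1997).

\bibitem{BCFV} A. Borodin, I. Corwin, P. Ferrari and B. Vet\H{o}, Height fluctuations for the stationary KPZ equation, arXiv:1407.6977.

\bibitem{AKQ} T. Alberts, K. Khanin and J. Quastel, The intermediate disorder regime for directed polymers in dimension $1+1$, Ann. Probab. \textbf{42}, 1212 (2014).

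\bibitem{DHT} S. Das, J. He and R. Tao, Half-space KPZ equation in the bulk, arXiv:2612.22858.

\end{thebibliography}
\end{document}
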